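# An Assouad Bound for Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assouad's lemma bounds the VC dimension of a dual class by $2^{d+1}-1$, where $d$ is the VC dimension of the primal class. For the sequential fat-shattering dimension, which governs online regression, the best known analogue is doubly exponential. We prove a singly exponential bound and determine the scales at which such a bound can hold.

Let a $[0,1]$-valued class have sequential fat-shattering dimension $d$ at scale $\gamma$. For every $r>2$, its dual has dimension $O_r(2^d\log(1/\gamma)+d\,9^d)$ at scale $r\gamma$. For $r=2$, the dual dimension can be infinite. For fixed $d\ge1$ and $r>2$, the largest possible dual dimension is $(2^{d+1}-1)\log_2(1/\gamma)+\Theta(\log\log(1/\gamma))$. At a fixed scale, however, Assouad's base $2$ is unattainable for every $r$, and the base is at least $4$ when $r<3$.

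## 1 Introduction

A class $\mathcal F$ of functions $f:X\to[0,1]$ can be read as a matrix with a row for each function and a column for each point. Transposing it gives the *dual class* $\mathcal F^*$, which consists of the maps $f\mapsto f(x)$ for $x\in X$. Learning problems often involve both classes. In a zero-sum game, one player learns over the rows and the other over the columns. In sequential synthetic data generation, the number of rounds is governed by the dual of the class of distinguishers (Bousquet et al., 2020). It is therefore important to know how much harder $\mathcal F^*$ can be to learn than $\mathcal F$.

For independent samples, this is well understood. Assouad (1983) showed that a binary class of VC dimension $d$ has dual VC dimension at most $2^{d+1}-1$, which is tight. Kleer and Simon (2023) give nearly tight analogues for the pseudo-dimension and the fat-shattering dimension.

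Online learning is governed by the Littlestone dimension for binary classes (Littlestone, 1988), and by the sequential fat-shattering dimension $\operatorname{sfat}(\mathcal F,\gamma)$ for real-valued ones (Rakhlin et al., 2010). The classical way to pass to the dual is through threshold patterns, which are preserved by transposition (Hodges, 1997). This gives a doubly exponential bound on the dual Littlestone dimension (Bhaskar, 2021). Hatami and Lalov (2026) recently reduced it to a single exponential.

Less is known for real-valued classes. Daskalakis and Golowich (2022) and Anderson and Benedikt (2025) related $\operatorname{sfat}$ to threshold patterns. Conant and Terry (2026) improved these relations and obtained a doubly exponential bound on the dual dimension, answering a question of Daskalakis and Golowich. To our knowledge, this is the best bound available. The binary result cannot be applied by rounding: the linear functions on the unit ball of a Hilbert space have finite $\operatorname{sfat}$ at every scale, but their signs have infinite Littlestone dimension.

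We study the extremal quantity
$$\Delta_r(d,\gamma)=\sup\{\operatorname{sfat}(\mathcal F^*,r\gamma):\ \mathcal F\text{ is }[0,1]\text{-valued and }\operatorname{sfat}(\mathcal F,\gamma)\le d\},$$
where $r$ is the loss in scale that we allow.

**Goal 1.** *For which $r$ is $\Delta_r(d,\gamma)$ finite for all $d$? When it is, is it singly exponential in $d$?*

We answer both questions. The growth is singly exponential for every $r>2$ (Theorem 3.1), and no finite bound holds for $r\le2$ (Theorem 4.1). Consequently, if one player of a zero-sum game can guarantee small average regret in $T_0$ rounds, the other can do so in $2^{O(T_0)}$ rounds (Corollary 3.2).

The second parameter is the scale. For the ordinary fat-shattering dimension, a factor of order $1/\gamma$ is unavoidable. Indeed, take $\Theta(1/\gamma)$ functions whose values vary freely in disjoint intervals of length $r\gamma$. They are pointwise ordered, so they shatter no two points, yet the dual class shatters all of them.

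**Goal 2.** *How does $\Delta_r(d,\gamma)$ grow as $\gamma\to0$?*

We show that the growth is only logarithmic. Its leading coefficient is exactly Assouad's number $2^{d+1}-1$, and the next term has order $\log\log(1/\gamma)$ (Theorems 3.1 and 4.2).

| Regime | Upper bound on $\Delta_r(d,\gamma)$ | Lower bound on $\Delta_r(d,\gamma)$ |
|---|---|---|
| $r\le2$, $d\ge2$, $\gamma<1/2$ | none | $\infty$ |
| $r>2$, $d\ge1$ fixed, $\gamma\to0$ | $(2^{d+1}-1)\log\frac1\gamma+O(\log\log\frac1\gamma)$ | $(2^{d+1}-1)\log\frac1\gamma+\Omega(\log\log\frac1\gamma)$ |
| $r>2$, $\gamma\le1/r$ fixed, $d\to\infty$ | $O(d\,9^d)$ | $2^{kd/(k-1)}/\mathrm{poly}(d)$ |

*Table 1: Summary of the results. Here $k=\lfloor r\rfloor$, and logarithms are to base 2. We do not determine the base of the exponential in the last row. It is larger than 2 for every $r$, and lies between 4 and 9 for $2<r<3$.*

The upper bound walks down a single path of a tree shattered by the dual class and sorts the functions it meets into two piles. Hatami and Lalov (2026) also bound from below a sum of dimensions collected along one path, and our Lemma 3.3 can be read as a margin version of their path lemma. Our sorting rule repeatedly fixes a hypothesis consistent with the history and uses it to handle later rounds. This device comes from online learning with a consistent oracle (Assos et al., 2023; Kozachinskiy and Steifer, 2024). There it certifies that the class being learned is complex, and here it does so for the dual of that class. To obtain the right dependence on $\gamma$, we show that the values at any one point form few clusters, and that few of these clusters have large dimension.

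## 2 Preliminaries

**Dimensions.** Consider a complete binary tree whose internal nodes $v$ carry a point $x_v\in X$ and a *witness* $\theta_v\in\mathbb R$. A class $\mathcal F$ *$\gamma$-shatters* the tree if its leaves can be labeled by members of $\mathcal F$ so that, for every internal node $v$,
$$f(x_v)\le\theta_v\ \text{ at leaves of the left subtree of }v,\qquad f(x_v)\ge\theta_v+\gamma\ \text{ at leaves of the right subtree of }v.$$
We let $\operatorname{sfat}(\mathcal F,\gamma)$ be the supremum of the depths of such trees, and $-1$ for the empty class. In a tree shattered by $\mathcal F^*$, internal nodes carry functions and leaves carry points. Logarithms are to base 2, and $\dim(\mathcal G)$ abbreviates $\operatorname{sfat}(\mathcal G,\gamma)$.

**Separation.** A point $x$ *separates $A$ from $B$* if, for some $\theta$, we have $f(x)\le\theta$ for all $f\in A$ and $f(x)\ge\theta+\gamma$ for all $f\in B$.

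**Lemma 2.1.** *Let $\rho\ge0$ be an integer.*

1. *If $x$ separates $A$ from $B$ and both have dimension at least $\rho$, then $\dim(A\cup B)\ge\rho+1$.*
2. *If $A_1,\dots,A_{2^j}$ have dimension at least $\rho$, and $x$ separates $A_i$ from $A_{i+1}$ for each $i$, then their union has dimension at least $\rho+j$.*
3. *The leaves of a shattered tree have distinct labels. In particular, $\dim(A)\le\log|A|$ for nonempty $A$.*

*Proof.* For the first item, join the two trees under a root labeled $x$. The second follows by induction on $j$. For the third, the labels of two leaves take different values at their last common ancestor. ∎

**Regret.** The sequential Rademacher complexity is
$$\operatorname{sRad}(\mathcal F,T)=\sup_{x_1,\dots,x_T}\ \mathbb E_\xi\ \sup_{f\in\mathcal F}\sum_{t=1}^T\xi_t\,f\big(x_t(\xi_1,\dots,\xi_{t-1})\big),$$
where $x_t:\{\pm1\}^{t-1}\to X$ and the $\xi_t$ are independent uniform signs. Up to a constant factor, it is the minimax regret under the absolute loss (Rakhlin et al., 2010).

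## 3 Bounding the dual dimension

**Theorem 3.1.** *Let $r>2$, $0<\gamma\le1/r$ and $d\ge0$. Then*
$$\Delta_r(d,\gamma)\le(2^{d+1}-1)\log\tfrac1\gamma+C_r\,9^d\big(d+1+\log\log\tfrac1\gamma\big)$$
*and*
$$\Delta_r(d,\gamma)\le2^{d+2}\log\tfrac1\gamma+C_r\,9^d(d+1).$$
*Here $C_r=O(q^2\log(q+1))$, with $q=\lceil1/(r-2)\rceil$.*

In terms of regret, we obtain the following statement (see Appendix A for the proof).

**Corollary 3.2.** *There is a universal constant $C$ with the following property. If $\mathcal F$ is $[0,1]$-valued, $0<\epsilon\le1/9$ and $\operatorname{sRad}(\mathcal F,T_0)\le\epsilon T_0$ for some $T_0\ge1$, then*
$$\operatorname{sRad}(\mathcal F^*,T)\le C\epsilon T\qquad\text{for all }T\ge10^{T_0}\epsilon^{-2}\log(1/\epsilon).$$
*For each sufficiently small fixed $\epsilon$, the exponential dependence on $T_0$ is necessary.*

### 3.1 Algorithm

We first handle a single threshold $\mu\in\mathbb R$, using a game between a sorter and an adversary. A *position* $(L,H,x)$ consists of two piles $L,H\subseteq\mathcal F$ and a point $x\in X$ that is *consistent* with them:
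$$f(x)\le\mu-\gamma\ \text{ for all }f\in L,\qquad f(x)\ge\mu+\gamma\ \text{ for all }f\in H.$$
In each round, the adversary presents a function and the sorter adds it to one of the piles. The adversary must then supply a point consistent with the new piles. The sorter *reaches the target $(a,b)$* when $\dim(L)\ge a$ or $\dim(H)\ge b$.

The sorter has no control over the values of future functions at the current point $x$. However, each such value is at least $\gamma$ above all of $L$ or at least $\gamma$ below all of $H$. Algorithm 1 splits the future functions accordingly.

> **Algorithm 1: $\texttt{Sort}(a,b)$**
>
> **Input:** Integers $a,b\ge0$ with $a+b\ge1$, and a position in which $\dim(L)\ge a-1$ or $\dim(H)\ge b-1$.
>
> **Stopping rule:** Return as soon as the target $(a,b)$ is reached.
>
> 1. If $a=0$, put the next function in $L$. If $b=0$, put it in $H$.
> 2. If $\dim(H)\ge b-1$, run $\texttt{Sort}(a-1,b)$. Otherwise, run $\texttt{Sort}(a,b-1)$. Let $(L_0,H_0,x_0)$ be the resulting position.
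> 3. Start two auxiliary games:
>    - the *upper game* runs $\texttt{Sort}(a-1,b)$ from $(\emptyset,H_0,x_0)$;
>    - the *lower game* runs $\texttt{Sort}(a,b-1)$ from $(L_0,\emptyset,x_0)$.
> 4. Pass each new function $f$ to the upper game if $f(x_0)\ge\mu$, and to the lower game otherwise. Put $f$ in the pile which that game chooses, and pass the adversary's next point to that game.

**Lemma 3.3.** *$\texttt{Sort}(a,b)$ reaches its target within $3^{a+b-1}$ rounds. Moreover, for $a,b\ge1$, the sorter can reach $(a,b)$ from empty piles in fewer than $3^{a+b}/2$ rounds.*

*Proof.* We use induction on $a+b$. If $a=0$ or $b=0$, one round suffices, since a nonempty pile has dimension at least $0$.

Let $a,b\ge1$ and $N=3^{a+b-2}$. The call in Step 2 satisfies the input condition, so it takes at most $N$ rounds. Unless $(a,b)$ has been reached, we then have
$$\dim(L_0)\ge a-1\qquad\text{and}\qquad\dim(H_0)\ge b-1.$$
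Hence both calls in Step 3 satisfy the input condition. The piles of the auxiliary games are subsets of the main piles, so the points passed to them are consistent. Within $2N$ further rounds, one of these games reaches its target.

Suppose it is the upper game, with piles $L^+,H^+$. If $\dim(H^+)\ge b$, we are done. Otherwise $\dim(L^+)\ge a-1$. At $x_0$, the functions of $L_0$ are at most $\mu-\gamma$ and those of $L^+$ are at least $\mu$. Lemma 2.1 gives $\dim(L)\ge a$.

Suppose it is the lower game, with piles $L^-,H^-$. If $\dim(L^-)\ge a$, we are done. Otherwise $\dim(H^-)\ge b-1$. At $x_0$, the functions of $H^-$ are below $\mu$ and those of $H_0$ are at least $\mu+\gamma$. Thus $\dim(H)\ge b$.

In total we used at most $3N$ rounds, which completes the induction.

From empty piles, run $\texttt{Sort}(i,b)$ for $i=0,1,\dots,a$, stopping if $\dim(H)\ge b$. Each call starts with $\dim(L)\ge i-1$. The number of rounds is at most $\sum_{i=0}^a3^{i+b-1}<3^{a+b}/2$. ∎

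### 3.2 Proof

Fix a nonempty class $\mathcal F$ with $\dim(\mathcal F)\le d$, and put
$$n=2^{d+1}-1,\qquad m=(q+1)n,\qquad p=162(q+1)^2\,9^d.$$
Cover $[0,1]$ by the *cells* $I_i=[i\gamma/q,(i+1)\gamma/q)$, for $0\le i\le\lfloor q/\gamma\rfloor$. Running one sorter for every cell would cost a factor of order $1/\gamma$. To avoid this, we group points according to the cells that they use.

**Profiles.** The *profile* of a point $x$ is the function
$$\pi_x(i)=\dim\{f\in\mathcal F:f(x)\in I_i\}\in\{-1,0,\dots,d\}.$$
Its *support* is the set of indices $i$ with $\pi_x(i)\ge0$.

**Lemma 3.4.** *Every profile $\pi$ has a support of size at most $m$, and satisfies*
$$\sum_{i\in\operatorname{supp}\pi}3^{\pi(i)}\le6(q+1)3^d.$$
*There are at most $(q/\gamma+1)^n(d+2)^m$ distinct profiles.*

*Proof.* Fix $x$ and $0\le\rho\le d$. Scan the set $S_\rho=\{i:\pi_x(i)\ge\rho\}$ in increasing order. Select its first index, and then each index that exceeds the last selected one by at least $q+1$. The point $x$ separates the subclasses belonging to consecutive selected cells. By Lemma 2.1, fewer than $2^{d-\rho+1}$ indices are selected. Thus $S_\rho$ is covered by at most $2^{d-\rho+1}-1$ runs of $q+1$ consecutive indices.

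Taking $\rho=0$ bounds the size of the support. Summing over $\rho$ gives
$$\sum_{i\in\operatorname{supp}\pi_x}3^{\pi_x(i)}\le(q+1)\sum_{\rho=0}^d2^{d-\rho+1}3^\rho\le6(q+1)3^d.$$
Finally, a profile is specified by the starting indices of $n$ runs covering its support, with repetitions allowed, and by its values on these runs. ∎

**Points with a common profile.** A *cell tree over $Y\subseteq X$* is a complete binary tree whose leaves carry points of $Y$. Each internal node carries a triple $(f,i,j)$ with $f\in\mathcal F$ and $j-i\ge2q+1$. We require that $f(x)\in I_i$ at every leaf of its left subtree, and $f(x)\in I_j$ at every leaf of its right subtree. Let $\operatorname{ct}(Y)$ be the supremum of the depths of such trees, with $\operatorname{ct}(\emptyset)=-1$.

**Lemma 3.5.** *If all points of $Y$ have the same profile $\pi$, then $\operatorname{ct}(Y)\le p$.*

*Proof.* Take a cell tree over $Y$. All indices appearing in it lie in $\operatorname{supp}\pi$. For each pair $(i,j)$ that appears, start a separate sorter from empty piles, with
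$$\mu=(i+1)\gamma/q+\gamma\qquad\text{and target}\qquad(\pi(i)+1,\ \pi(j)+1).$$
The cell $I_i$ lies below $\mu-\gamma$. Since $j-i\ge2q+1$, the cell $I_j$ lies at or above $\mu+\gamma$.

Walk down from the root. At a node $(f,i,j)$, present $f$ to the sorter of $(i,j)$. Go left if it chooses $L$ and right if it chooses $H$. Then give it the point of any leaf below the new node. This point is consistent with its piles.

At any time, let $x$ be the point of a leaf below the current node. The piles of the sorter of $(i,j)$ are contained in $\{f:f(x)\in I_i\}$ and $\{f:f(x)\in I_j\}$. These classes have dimensions $\pi(i)$ and $\pi(j)$, so no sorter ever reaches its target. By Lemmas 3.3 and 3.4, the depth of the tree is at most
$$\sum_{i,j\in\operatorname{supp}\pi}\frac{3^{\pi(i)+\pi(j)+2}}2\le\frac92\big(6(q+1)3^d\big)^2=p.\qquad∎$$

**Counting leaves.** The next lemma uses the induction behind the sequential Sauer–Shelah lemma (Rakhlin et al., 2010; Bhaskar, 2021). Put $\Phi(D,s)=\sum_{i=0}^s\binom Dim^i$, with $\Phi(D,-1)=0$.

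**Lemma 3.6.** *Consider a tree of depth $D$ that is $r\gamma$-shattered by $\mathcal F^*$. Let $Y$ be a set of its leaf points that share a profile. If $\operatorname{ct}(Y)\le s$, then $|Y|\le\Phi(D,s)$.*

*Proof.* We use induction on $D$. The cases $D=0$ and $s=-1$ are immediate. Otherwise, let $f$ label the root, and let $Y_0,Y_1$ be the points of $Y$ in its left and right subtrees. Partition each of these sets according to the cell containing $f(x)$. By Lemma 3.4, each has at most $m$ nonempty parts.

Consider a nonempty part of $Y_0$ with cell $I_i$ and a nonempty part of $Y_1$ with cell $I_j$. The values of $f$ on them differ by at least $r\gamma$, so $j+1-i>rq\ge2q+1$. Hence $j-i\ge2q+1$. If both parts had cell trees of depth $s$, joining these under $(f,i,j)$ would give $\operatorname{ct}(Y)\ge s+1$.

Therefore, on one of the two sides, every part has $\operatorname{ct}\le s-1$. By induction,
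$$|Y|\le\Phi(D-1,s)+m\,\Phi(D-1,s-1)=\Phi(D,s).\qquad∎$$

*Proof of Theorem 3.1.* Suppose $\mathcal F^*$ $r\gamma$-shatters a tree of depth $D$. We may assume $D>p$. Group its $2^D$ distinct leaf points by profile. Lemmas 3.4, 3.5 and 3.6 give
$$2^D\le(q/\gamma+1)^n(d+2)^m\,\Phi(D,p)\le\Big(\frac{q+1}\gamma\Big)^n(d+2)^m\Big(\frac{emD}p\Big)^p.$$
Write $\lambda=\log(1/\gamma)>1$ and $g=\log(em)\ge2$. We have $n\le m\le p$, and both $q+1$ and $d+2$ are at most $em$. Taking logarithms yields
$$D\le n\lambda+3pg+p\log(D/p).\tag{1}$$
Since $\log z\le z/2+1$ for $z>0$, Eq. (1) implies
$$D\le2n\lambda+7pg.\tag{2}$$
In particular $D/p\le9\lambda g$, so $\log(D/p)\le\log\lambda+3g$. Substituting this into Eq. (1), we get
$$D\le n\lambda+p(6g+\log\lambda).\tag{3}$$
As $g\le d+1+\log(e(q+1))$, Eqs. (3) and (2) give the two claimed bounds. ∎

## 4 Lower bounds

We give one construction for each row of Table 1. For binary strings, $v\preceq x$ means that $v$ is a prefix of $x$.

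### 4.1 The scale ratio must exceed 2

**Theorem 4.1.** *For every $0<\gamma<1/2$, we have $\Delta_2(2,\gamma)=\infty$.*

The construction starts from a tree shattered by the dual class and fills all unconstrained entries with the middle value. Shifting each function slightly handles the boundary case $r=2$.

*Proof.* Let $X=\{0,1\}^{\mathbb N}$. For a finite binary string $v$, define
$$\varphi(v,x)=\begin{cases}0&\text{if }v0\preceq x,\\2&\text{if }v1\preceq x,\\1&\text{otherwise.}\end{cases}$$
Let $\theta_v$ be $\min(\gamma,1-2\gamma)$ times the binary fraction $0.v1$. Then $\theta_w<\theta_v$ if $v0\preceq w$, and $\theta_w>\theta_v$ if $v1\preceq w$. Let $\mathcal F$ consist of the functions
$$f_v(x)=\theta_v+\gamma\varphi(v,x)\in[0,1].$$
Labeling each node $v$ by $f_v$, with witness $\theta_v$, shows that $\operatorname{sfat}(\mathcal F^*,2\gamma)=\infty$.

We now bound $\dim(\mathcal F)$. Since $|\theta_v-\theta_w|<\gamma$, the inequality $f_v(x)\ge f_w(x)+\gamma$ has two consequences:

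- $\varphi(v,x)>\varphi(w,x)$;
- if $\varphi(v,x)=\varphi(w,x)+1$, then $\theta_v\ge\theta_w$.

Let $x$ label the root of a shattered tree. By the first consequence, either all leaves on the right belong to $C_1=\{f_v:v1\preceq x\}$, or all leaves on the left belong to $C_0=\{f_v:v0\preceq x\}$. It suffices to show that both classes have dimension at most $1$.

Suppose $f_v,f_w\in C_1$ and $f_v(y)\ge f_w(y)+\gamma$. If $\varphi(w,y)=1$, then $\varphi(v,y)=2$. In that case $v1$ is a prefix of $y$ and $w$ is not, while both are prefixes of $x$. So $v1\preceq w$ and $\theta_w>\theta_v$, contradicting the second consequence. Hence $\varphi(w,y)=0$, which means that $w$ is the longest common prefix of $x$ and $y$. Thus, in a tree shattered by $C_1$, the left subtree of the root has only one leaf, and $\dim(C_1)\le1$.

Exchanging $0$ with $1$ and reflecting the values gives the same bound for $C_0$. ∎

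### 4.2 Dependence on the scale

**Theorem 4.2.** *Let $d\ge1$, and suppose that $\ell=\lfloor\log\frac1{3r\gamma}\rfloor\ge3$. Then*
$$\Delta_r(d,\gamma)\ge(2^{d+1}-1)\,\ell+\lfloor\log(\ell/3)\rfloor.$$

The first term comes from $2^{d+1}-1$ binary searches. The second comes from allowing one false answer in one of them. We analyze that search by the weight-balancing method of Rivest et al. (1980).

*Proof.* Put $h=2^d-1$. Let $X$ consist of the sequences $x\in[0,1]^{\mathbb N}$ for which there is a value $z$ with at most $h$ coordinates above $z$ and at most $h$ coordinates below $z$. Let $\mathcal F$ consist of the coordinate functions $f_t(x)=x_t$. At the root of any shattered tree, one side excludes the value $z$ and so has at most $h<2^d$ leaves. Hence $\dim(\mathcal F)\le d$.

Put $\beta=r\gamma$, $M=2^\ell$ and $T=\ell+\lfloor\log(\ell/3)\rfloor$. Then $3M\beta\le1$ and $MT\ge3\cdot2^T$. Divide $\{0,\beta,\dots,(3M-1)\beta\}$ into a bottom, a middle and a top grid, each of $M$ consecutive values.

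*The first $T$ levels.* Every node at level $t\in\{1,\dots,T\}$ carries $f_t$ and a witness $\theta\in\{(M-1)\beta,\dots,(2M-1)\beta\}$, chosen as follows. A *candidate* is a pair $(z,i)$, with $z$ in the middle grid and $1\le i\le T$. All $MT$ candidates start at the root. At a node of level $t$, a candidate goes left if $z\le\theta$ and right otherwise, except that it does the opposite when $t=i$.

At most $T-t+1$ candidates with a given $z$ reach a node of level $t$. Indeed, if the path so far has always followed $z$, then $i\ge t$. Otherwise the path determines $i$.

Suppose $W$ candidates reach this node. The numbers that go left under the smallest and the largest witness sum to $W$. Raising the witness by $\beta$ changes the number that go left by at most $T-t+1$. We can therefore choose a witness that sends at least $(W-(T-t+1))/2$ candidates to each child. After $T$ levels, the number of candidates at each node is at least
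$$MT\,2^{-T}-\sum_{j=1}^Tj\,2^{-j}>1.$$

*The remaining levels.* At each such node, fix a candidate $(z,i)$ that reaches it. Choose disjoint sets $E^-,E^+$ of $h$ indices each. Put $i$ in $E^-$ if the path went left at level $i$, and in $E^+$ otherwise. Take all their other elements larger than $T$.

Consider the sequences with bottom-grid values on $E^-$, top-grid values on $E^+$, and the value $z$ elsewhere. They all lie in $X$ and satisfy the constraints of the path. A binary search on each of the $2h$ free coordinates adds $2h\ell$ levels with margin $\beta$. The total depth is $T+2h\ell$, as claimed. ∎

### 4.3 Dependence on the dimension

**Theorem 4.3.** *Let $r>2$, $k=\lfloor r\rfloor$ and $0<\gamma\le1/r$. There is a constant $c_k>0$ such that, for all $d$ sufficiently large in terms of $k$,*
$$\Delta_r(d,\gamma)\ge c_k\,\big(2^d/d^{\,k+2}\big)^{k/(k-1)}.$$

The functions again correspond to the nodes of a tree, and we write the depth of a node with $k$ digits. We choose the unconstrained entries so that a learner can always do without one of the digits.

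**The class.** Fix an integer $B\ge2$ and let $D=B^k$. Let $X=\{0,1\}^D$, with coordinates numbered from $0$. For $0\le t<D$, let $t_1,\dots,t_k$ be its base-$B$ digits, most significant first. Let $t^{(j)}$ be $t$ with all digits after the $j$-th replaced by zero, so that $t^{(0)}=0$ and $t^{(k)}=t$.

For a binary string $v$ of length $t<D$, define
$$\kappa(v,x)=1+\max\{j\in\{0,\dots,k\}:\ x\text{ and }v\text{ agree on their first }t^{(j)}\text{ coordinates}\}.$$
Thus $\kappa(v,x)=k+1$ exactly when $v\preceq x$. Let $\varphi(v,x)=0$ if $v0\preceq x$, and $\varphi(v,x)=\kappa(v,x)$ otherwise. The class $\mathcal F$ consists of the functions
$$f_v(x)=u\,\varphi(v,x),\qquad\text{where }u=\frac{r\gamma}{k+1}<\gamma.$$
Labeling node $v$ by $f_v$, with witness $0$, shows that $\operatorname{sfat}(\mathcal F^*,r\gamma)\ge D$.

**Lemma 4.4.** *If $\mathcal F$ $\gamma$-shatters a tree of depth $T$, then $2^T\le B^{k-1}\big(1+(k+2)T\big)^{k+2}$.*

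*Proof.* We describe a deterministic predictor that sees $T$ points one at a time and does not know $v$. For each point $x$, it guesses a pair of consecutive integers. It *fails* if $\varphi(v,x)$ is not in the pair. As in the expert construction of Ben-David et al. (2009), it receives advice listing its failures. The advice consists of the round and the true value of each failure, together with $k-1$ of the digits of $t=|v|$. We show that, for every $v$ and every sequence of points, suitable advice leads to at most $k+2$ failures.

Fix $v$ and drop it from the notation. Note that $\varphi(x)$ determines $\kappa(x)$. Let $\operatorname{br}(x,y)$ be the first coordinate at which $x$ and $y$ differ. We use two observations.

(a) Suppose the predictor knows $t_1,\dots,t_j$ and a point $y$ with $\kappa(y)>j$. Then it knows the first $t^{(j)}$ bits of $v$. It can therefore compute $\min(\kappa(x),j+1)$ for every $x$.

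(b) If $\kappa(y)=J<\kappa(x)$, then $t^{(J-1)}\le\operatorname{br}(x,y)<t^{(J)}$. So $\operatorname{br}(x,y)$ and $t$ share their first $J-1$ digits. If $\{\varphi(x),\varphi(y)\}=\{0,k+1\}$, then $\operatorname{br}(x,y)=t$.

*Phase 1.* The predictor guesses $\{1,2\}$ until it fails. If it never fails, the digits in the advice are arbitrary. Otherwise, let $y$ be the point of failure, and let $J=\varphi(y)\in\{0,3,\dots,k+1\}$.

*Phase 2.* This phase lasts until the next failure. There are two cases.

- If $J\ge3$, the advice holds all digits except $t_{J-1}$. By (a), the predictor computes $c=\min(\kappa(x),J-1)$, and it guesses $\{c,c+1\}$. It can fail only if $\kappa(x)>J$, or if $J=k+1$ and $\varphi(x)=0$. In both cases, (b) reveals $t_{J-1}$.
- If $J=0$, the advice holds all digits except $t_1$, and the predictor guesses $\{0,1\}$. It can fail only if $2\le\kappa(x)\le k$ or $\varphi(x)=k+1$. Since $\kappa(y)=k+1$, observation (b) with $x$ and $y$ exchanged reveals $t_1$.

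*Phase 3.* The predictor now knows $t$. Let $y$ be the point of its latest failure. If $\kappa(y)=k+1$, it knows $v$ and never fails again. Otherwise, it computes $c=\min(\kappa(x),\kappa(y))$ by (a), and guesses $\{c,c+1\}$. A failure then implies $\kappa(x)>\kappa(y)$. Hence this phase has at most $k$ failures.

The number of advice strings needed is therefore at most $B^{k-1}(1+(k+2)T)^{k+2}$.

Now take a shattered tree of depth $T$. Assign to each leaf the advice for its function and for the points on its path. Suppose two leaves receive the same advice, and consider their last common ancestor. For both leaves, the predictor has seen the same points, so it makes the same guess there. Either the advice lists this round and the two values of $\varphi$ are equal, or both values lie in the guessed pair. The two functions thus differ by at most $u<\gamma$ at that node, a contradiction. So the $2^T$ leaves receive distinct advice. ∎

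*Proof of Theorem 4.3.* Take
$$B=\Big\lfloor\Big(2^d\big/\big(1+(k+2)(d+1)\big)^{k+2}\Big)^{1/(k-1)}\Big\rfloor,$$
which is at least $2$ for large $d$. By Lemma 4.4, no tree of depth $d+1$ is $\gamma$-shattered. Hence $\Delta_r(d,\gamma)\ge B^k$. ∎

## A Deferred proof of the regret bound

We use two known bounds for a $[0,1]$-valued class $\mathcal G$. First, there is a universal constant $C_0$ such that, for all $T\ge1$ and $0<\alpha\le1$,
$$\operatorname{sRad}(\mathcal G,T)\le C_0\Big(\alpha T+\int_\alpha^1\sqrt{T\operatorname{sfat}(\mathcal G,s)}\,ds\Big)\tag{4}$$
(Block et al., 2021). Second, $\operatorname{sRad}(\mathcal G,T)\le\sqrt{2T\ln|\mathcal G|}$ when $\mathcal G$ is finite (Rakhlin et al., 2010).

*Proof of Corollary 3.2.* Put $\gamma=3\epsilon$, and suppose that $\mathcal F$ $\gamma$-shatters a tree of depth $T_0$. Follow the path given by the signs $\xi$, going right on $+1$. The function at its leaf satisfies
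$$\sum_{t=1}^{T_0}\xi_t\big(f(x_t)-\theta_t-\gamma/2\big)\ge\gamma T_0/2.$$
The witness $\theta_t$ is independent of $\xi_t$. Taking expectations gives $\operatorname{sRad}(\mathcal F,T_0)\ge\gamma T_0/2>\epsilon T_0$, a contradiction. Hence $\operatorname{sfat}(\mathcal F,\gamma)<T_0$.

Theorem 3.1 with $r=3$ now gives $\operatorname{sfat}(\mathcal F^*,9\epsilon)=O(10^{T_0}\log(1/\epsilon))$. Since $\operatorname{sfat}$ is nonincreasing in the scale, Eq. (4) with $\alpha=9\epsilon$ yields
$$\operatorname{sRad}(\mathcal F^*,T)=O\Big(\epsilon T+\sqrt{T\,10^{T_0}\log(1/\epsilon)}\Big).$$
This is $O(\epsilon T)$ in the stated range of $T$.

For the last claim, let $\mathcal F$ consist of the $N=\lfloor e^{\epsilon^2T_0/2}\rfloor$ coordinate functions on $\{0,1\}^N$. Then $\operatorname{sRad}(\mathcal F,T_0)\le\epsilon T_0$. The dual class contains every binary function on $N$ points, so $\operatorname{sRad}(\mathcal F^*,T)=T/2$ for all $T\le N$. ∎
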